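# Fragility of the Gaussian reduction in continuous time control under discrete time partial observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an Ornstein–Uhlenbeck process with additive control and linear Gaussian measurements at discrete times, the conditional law of the state (the belief) stays Gaussian. The Hamilton–Jacobi–Bellman (HJB) equation on measures then reduces to a finite-dimensional one. We study this reduction after a bounded Lipschitz term $\varepsilon f$ is added to the drift. We assume nondegenerate noise, a nondegenerate Gaussian prior, a fixed measurement noise level and an unconstrained control in every coordinate. In dimension one, the beliefs reachable after a single measurement are dense among all probability measures if and only if $f$ is not periodic. Finitely many continuous statistics determine them if and only if $f$ is constant. In any dimension, for exponentially decaying $f$, they are dense if and only if $f$ has an observable component. These statements hold for every $\varepsilon>0$. In the dense cases, the largest probability of landing near a given non-Gaussian density is $\exp(-\Theta(\varepsilon^{-2}))$, and attaining this order takes controls of size $1/\varepsilon$.

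*Keywords:* stochastic optimal control, Bayesian updates, finite-dimensional filters, approximate controllability.

*MSC 2020:* 93E20, 93E11, 93B05, 60G35, 60F10.

## 1. Introduction

This work concerns dimension reduction for stochastic control problems in which the control acts in continuous time and noisy measurements arrive at finitely many times $0<t_1<\dots<t_n<T$. Bayer, Djehiche, Rezvanova and Tempone [BDRT24] take the belief $\mu_t$ as the state and derive HJB equations linked by Bayesian updates.

To solve these equations, they look for a family of measures that is preserved by the controlled Fokker–Planck flow and by the update, and whose members are determined by finitely many test functions. For Ornstein–Uhlenbeck dynamics the Gaussians form such a family. For nearly Gaussian beliefs, they suggest projecting onto it.

We ask how far beyond linear dynamics such a family can exist. Our model is

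$$dX_t=\big(AX_t+\varepsilon f(X_t)+\alpha_t\big)dt+\sigma\,dW_t,\qquad Y_i=HX_{t_i}+\beta Z_i, \tag{1.1}$$

with independent standard normal vectors $Z_i\in\mathbb R^q$. We work in the case where

- the prior is Gaussian, and both the prior and the noise are nondegenerate;
- the control $\alpha_t$ may take any value in $\mathbb R^d$, as in the examples of [BDRT24];
- the nonlinearity $f$ is bounded and Lipschitz, and its strength $\varepsilon>0$ may be arbitrarily small.

One might expect the beliefs to stay close to Gaussians. Before the first measurement they do: by Girsanov's theorem the distance is $O(\varepsilon)$ in total variation, whatever the control. We show that a single measurement can spread them over the whole space of probability measures.

### Literature review

Exact finite-dimensional filters exist for some nonlinear drifts [Ben81]. Their nonexistence is known for the cubic sensor [HMS83] and under Lie algebraic conditions [OP89]. The support theorem of [CM90] describes the possible beliefs through a controlled equation. These works treat uncontrolled systems observed in continuous time, where a whole observation path serves as input. Necessary conditions in discrete time are given in [FR90]. In our setting, a fixed control and one scalar measurement produce only a curve of beliefs, so a different mechanism is needed.

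On the positive side, Gaussian-type filters are accurate for nearly linear models, with constants that depend on a bound for the data [CMSV24]. Recent work on partially observed control includes a maximum principle on the belief space [BBST25], statistical linearization [BJ26], and finite model approximation [DPY26]. To our knowledge, no earlier work determines when the reachable beliefs of (1.1) are dense.

We borrow three ideas from control theory. Smoothing a nonlinearity with a fast input is known as dither [ZS76]. Enlarging a set of available directions by successive limits, and then passing from approximate controllability to exact control of finitely many coordinates, is the method of [AS05]. The limit that creates the potential $|\nabla\psi|^2$ from $\psi$ appears in [DN21] for Schrödinger equations and in [DPU24] for heat equations.

### Our contribution

Let $\mathcal R_\varepsilon$ be the set of beliefs just after the first measurement, as the control and the measured value vary. Assume $H\neq0$.

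1. **Dimension one (Theorem 4.1).** If $f$ is constant, $\mathcal R_\varepsilon$ consists of Gaussians. Otherwise, every finite list of continuous statistics takes the same value at two almost mutually singular elements of $\mathcal R_\varepsilon$. Moreover, $\mathcal R_\varepsilon$ is weakly dense in all probability measures exactly when $f$ is not periodic.
2. **Any dimension (Theorem 5.1).** For exponentially decaying $f$, density holds exactly when $HA^jf\not\equiv0$ for some $j$. For an observable linear system, any nonzero compactly supported perturbation suffices, even if the measurement is scalar.
3. **Exact moments (Theorem 3.7, Corollary 3.8).** In the dense cases, any positive density can be approximated with finitely many of its moments matched exactly. Representing a continuous value function by test functions is then no easier on $\mathcal R_\varepsilon$ than on all positive densities.
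4. **The size of the effect (Theorem 6.1).** In the dense cases, a small neighbourhood of a non-Gaussian density can be reached with probability $\exp(-\Theta(\varepsilon^{-2}))$. No strategy does better in order, and controls of size $o(1/\varepsilon)$ do worse.

The first three results concern all controls. They therefore rule out families that, like the Gaussian one, work for every cost functional. We make no claim about the beliefs generated by the optimal control of one particular cost. Constrained controls, degenerate noise, and nondecaying $f$ in dimension $d\ge2$ are not classified here.

### Outline of this work

Section 2 shows the mechanism in an example. Section 3 reduces the problem to a question about Feynman–Kac potentials. Sections 4 and 5 answer it in one and in several dimensions. Section 6 computes the probabilities. An averaging lemma is proved in Appendix A.

## 2. A motivating example

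Let $dX_t=(\varepsilon f(X_t)+\alpha)dt+dW_t$ on the line, with $X_0=0$ for simplicity, and observe $Y=X_1+Z$. Fix $\lambda\in\mathbb R$, apply the control $\alpha=-\lambda/\varepsilon$, and suppose that $Y=\lambda/\varepsilon$.

Up to constants, the density of the path with respect to Wiener measure and the likelihood are

$$\exp\Big(-\frac\lambda\varepsilon X_1+\lambda\int_0^1f(X_t)dt+\varepsilon\int_0^1f(X_t)dX_t-\frac{\varepsilon^2}2\int_0^1f(X_t)^2dt\Big),\qquad \exp\Big(\frac\lambda\varepsilon X_1-\frac{X_1^2}2\Big).$$

The terms of order $1/\varepsilon$ cancel in the product. As $\varepsilon\to0$, the posterior weight becomes

$$\exp\Big(\lambda\int_0^1f(X_t)\,dt-\frac{X_1^2}{2}\Big).$$

A weak drift has thus turned into a potential of arbitrary strength $\lambda$. A time-dependent control can move this potential around, and we use this freedom to shape the posterior.

## 3. General theory

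### 3.1. Formulation of the problem

The following assumption holds from now on.

**Assumption 3.1.** In (1.1), $X_0\sim\mathcal N(m_0,\Sigma_0)$, the matrices $\Sigma_0$ and $\sigma$ are invertible, $H\ne0$, $\beta>0$, and $f$ is bounded and Lipschitz. In addition, one of the following holds:

- **(S)** $d=1$;
- **(L)** $|f(x)|\le Ce^{-c|x|}$ for some $C,c>0$.

Write $\tau=t_1$. On $[0,\tau]$ the control is deterministic. The belief at time $\tau$, given $Y_1=y$, is

$$\mu_\tau(dx)\ \propto\ e^{-|y-Hx|^2/2\beta^2}\,\mathbb P(X_\tau\in dx). \tag{3.1}$$

We let $\mathcal R_\varepsilon$ be the set of measures (3.1) over all piecewise constant controls and all $y\in\mathbb R^q$. Any family that contains the prior and is preserved by the update and by the flow of each constant control contains $\mathcal R_\varepsilon$. Note also that each control $\bar\alpha$ is optimal for some running cost, namely $|\alpha-\bar\alpha_t|^2$.

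For $p\ge0$ put $\|\mu\|_p=\int(1+|x|)^p\,|\mu|(dx)$. Thus $\|\cdot\|_0$ is the total variation norm, and mutually singular probability measures are at distance $2$. Let $\mathcal P_p^+$ be the set of probability measures with an a.e. positive density and finite $\|\cdot\|_p$. By Girsanov's theorem, $\mathcal R_\varepsilon\subset\mathcal P^+_p$. A *test function* is a Borel function bounded by a multiple of $(1+|x|)^p$.

**Definition 3.2.** The set $\mathcal R_\varepsilon$ is *universal* if for all $p\geq0$, $\delta>0$, $\nu\in\mathcal P_p^+$ and test functions $\varphi=(\varphi_1,\dots,\varphi_N)$, there is $\mu\in\mathcal R_\varepsilon$ with

$$\|\mu-\nu\|_p<\delta,\qquad \langle\mu,\varphi\rangle=\langle\nu,\varphi\rangle .$$

It is *incompressible* if for all $p\geq 0$, $\delta>0$, $N$ and every $\|\cdot\|_p$-continuous map $\Gamma:\mathcal R_\varepsilon\to\mathbb R^N$, there are $\mu,\mu'\in\mathcal R_\varepsilon$ with

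$$\Gamma(\mu)=\Gamma(\mu'),\qquad\|\mu-\mu'\|_0>2-\delta .$$

We describe a control by the path $\xi$ solving $\dot\xi=A\xi+\alpha$, $\xi_0=m_0$. Then $X=\xi+G$, where

$$dG_t=\big(AG_t+F(t,G_t)\big)dt+\sigma\,dW_t,\qquad G_0\sim\mathcal N(0,\Sigma_0), \tag{3.2}$$

and $F(t,x)=\varepsilon f(x+\xi_t)$.

Equation (3.2) makes sense for every $\xi\in L^1=L^1([0,\tau];\mathbb R^d)$. For $z\in\mathbb R^d$, let $\mu^\varepsilon(\xi,z,y)$ be the Bayesian update, with datum $y$, of the law of $z+G_\tau$. This is the belief (3.1) when $\xi$ comes from a control and $z=\xi_\tau$.

We write $\rightharpoonup$ for weak-* convergence in $L^\infty[0,\tau]$. For functions of $(t,x)$, we write $F^n\rightharpoonup F$ if they are uniformly bounded, uniformly Lipschitz in $x$, and $F^n(\cdot,x)\rightharpoonup F(\cdot,x)$ for every $x$.

**Lemma 3.3 (Averaging).** *Suppose that $F^n\rightharpoonup F$, $z_n\to z$ and $y_n\to y$.*

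*(a) For every continuous path $g$, $F^n(t,g_t)\rightharpoonup F(t,g_t)$.*

*(b) Let $G^n$ and $G$ solve (3.2) with $F^n$ and $F$. The update of the law of $z_n+G^n_\tau$ with datum $y_n$ converges in every $\|\cdot\|_p$ to the update of the law of $z+G_\tau$ with datum $y$.*

The proof is in Appendix A. In particular, $\mu^\varepsilon$ is continuous on $L^1\times\mathbb R^d\times\mathbb R^q$.

Our constructions will depend continuously on a parameter $u$ in a compact metric space $K$. To prove that $g_n\to g$ uniformly on $K$, it suffices to check that $g_n(u_n)\to g(u)$ whenever $u_n\to u$. Uniform limits of families of measures are taken in $\|\cdot\|_p$, for an arbitrary fixed $p$.

### 3.2. The Feynman–Kac limit of the Bayesian update

Let $\mathbb P^0$ be the law of $G$ when $F=0$, and let $\Sigma_t$ be the covariance of $G_t$ under $\mathbb P^0$. Put

$$S=H\Sigma_\tau H^\top+\beta^2I,\qquad d\mathbb Q\propto e^{-|HG_\tau|^2/2\beta^2}d\mathbb P^0 .$$

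Then $\mathbb Q$ is a centred Gaussian measure on paths. The law $\gamma$ of $G_\tau$ under $\mathbb Q$ is nondegenerate.

For $\lambda\in\mathbb R^q$ define

$$k^\lambda_t(x)=\lambda\cdot He^{(\tau-t)A}f(x),\qquad c^\lambda_t=\Sigma_te^{(\tau-t)A^\top}H^\top\lambda .$$

For $a\in L^1$ and $w\in\mathbb R^d$, the *Feynman–Kac law* $\nu(a,w,\lambda)$ is the law of $w+G_\tau$ under the probability measure proportional to

$$\exp\Big(\int_0^\tau k_t^\lambda(G_t+a_t)\,dt\Big)\,d\mathbb Q. \tag{3.3}$$

A *Feynman–Kac family* is a map $u\mapsto\nu(a_u,w_u,\lambda)$ with $u\mapsto(a_u,w_u)$ continuous on $K$.

**Lemma 3.4.** *Given $(\xi,z,y)$, set*

$$\lambda=\varepsilon S^{-1}(y-Hz),\qquad a=\xi+c^\lambda/\varepsilon,\qquad w=z+c^\lambda_\tau/\varepsilon. \tag{3.4}$$

*For all small $\varepsilon$ and all $|\lambda|\le R$,*

$$\|\mu^\varepsilon(\xi,z,y)-\nu(a,w,\lambda)\|_p\le C_{p,R}\,(1+|w|)^p\,\varepsilon ,$$

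*where $C_{p,R}$ does not depend on $(\xi,z,y)$.*

*Proof.* For a path $\xi$ write

$$\mathcal E(\xi)=\exp\Big(\varepsilon\int_0^\tau\sigma^{-1}f(G_t+\xi_t)\cdot dW_t-\frac{\varepsilon^2}2\int_0^\tau|\sigma^{-1}f(G_t+\xi_t)|^2dt\Big).$$

By Girsanov's theorem, for bounded $\phi$,

$$\langle\mu^\varepsilon(\xi,z,y),\phi\rangle\propto\mathbb E^0\Big[\phi(z+G_\tau)\,e^{-|y-Hz-HG_\tau|^2/2\beta^2}\,\mathcal E(\xi)\Big].$$

Shift $(G,W)$ by its covariance with $\ell=\lambda\cdot HG_\tau/\varepsilon$. This adds $c^\lambda/\varepsilon$ to $G$ and $\varepsilon^{-1}\sigma^\top e^{(\tau-t)A^\top}H^\top\lambda\,dt$ to $dW_t$. The Cameron–Martin formula contributes a constant multiple of $e^{-\ell}$.

Since $y-Hz-Hc_\tau^\lambda/\varepsilon=\beta^2\lambda/\varepsilon$, the shifted likelihood is a constant multiple of $e^{\ell}e^{-|HG_\tau|^2/2\beta^2}$. The shifted Girsanov factor is $\mathcal E(a)\exp\int_0^\tau k^\lambda_t(G_t+a_t)dt$. Hence

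$$\langle\mu^\varepsilon(\xi,z,y),\phi\rangle\propto\mathbb E_{\mathbb Q}\Big[\phi(w+G_\tau)\,e^{\int_0^\tau k_t^\lambda(G_t+a_t)dt}\,\mathcal E(a)\Big].$$

The exponent is bounded by $C|\lambda|$. As $d\mathbb Q/d\mathbb P^0$ is bounded, $\mathbb E_{\mathbb Q}(\mathcal E(a)-1)^2\le C\varepsilon^2$. The Cauchy–Schwarz inequality gives the claim. ∎

### 3.3. Weakening the nonlinearity by dither

Lemma 3.4 concerns $\varepsilon\to0$. We now show that the controller can imitate this limit at any fixed $\varepsilon$.

**Lemma 3.5.** *(a) There are continuous paths $\vartheta^n$ and a bounded function $\bar f$ of time alone such that $f(x+\vartheta^n_t)\rightharpoonup\bar f_t$.*

*(b) For every $\varepsilon>0$, each Feynman–Kac family is a uniform limit of continuous maps $K\to\mathcal R_\varepsilon$.*

*Proof.* (a) Take $\vartheta^n_t=v_nt\,e_1$ with $v_n\to\infty$. Under (L) the limit is $\bar f=0$. Under (S), choose $v_n$ so that $f(v_nt)$ has a weak-* limit $\bar f$. For every interval $I$,

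$$\Big|\int_I\big(f(x+v_nt)-f(v_nt)\big)dt\Big|\le\frac{2|x|\,\|f\|_\infty}{v_n},$$

so the limit is the same for every $x$.

(b) Solve (3.4) for $(\xi,z,y)$, with $\varepsilon'$ in place of $\varepsilon$, and let $\varepsilon'\to0$. By Lemma 3.4, it suffices to approximate $\mu^{\varepsilon'}(\xi_u,z_u,y_u)$, where $\varepsilon'<\varepsilon$ and $(\xi_u,z_u,y_u)$ is continuous in $u$.

Put $\kappa=\varepsilon'/\varepsilon$ and choose sets $J_m\subset[0,\tau]$ with $1_{J_m}\rightharpoonup\kappa$. Let $\zeta$ solve $\dot\zeta=A\zeta+\varepsilon(1-\kappa)\bar f$, $\zeta_0=0$. Use the path equal to $\xi_u-\zeta$ on $J_m$ and to $\vartheta^n$ elsewhere. As first $n\to\infty$ and then $m\to\infty$, the term $F$ in (3.2) converges in the sense $\rightharpoonup$ to

$$\varepsilon'f(x+\xi_u(t)-\zeta_t)+\varepsilon(1-\kappa)\bar f_t .$$

Both limits also hold along convergent sequences of parameters. The solution of (3.2) with this $F$ is $G'+\zeta$, where $G'$ is the solution for $(\varepsilon',\xi_u)$. With the offset $z_u-\zeta_\tau$, Lemma 3.3 gives uniform convergence to $\mu^{\varepsilon'}(\xi_u,z_u,y_u)$.

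It remains to replace a pair $(\xi,z)$ by a control. Divide $[0,\tau]$ into $n$ equal intervals. For large $n$ the matrix $\int_0^{\tau/n}e^{sA}ds$ is invertible. So a control that is constant on each interval can steer its path $\xi^{(n)}$ to prescribed values at all right endpoints. Prescribe the mean of $\xi$ over the interval, except at time $\tau$, where we prescribe $z$.

The maps $(\xi,z)\mapsto\xi^{(n)}\in L^1$ are affine and uniformly Lipschitz, and $\xi^{(n)}\to\xi$ in $L^1$ when $\xi$ is continuous. Hence $\xi^{(n)}\to\xi$ uniformly on compact sets of pairs. Continuity of $\mu^\varepsilon$ finishes the proof. ∎

### 3.4. Attainable potentials

Fix $\lambda_0\in\mathbb R^q$, to be chosen later, and write $k_t=k_t^{\lambda_0}$. A *pulse family* is a family of weights

$$\Psi_u=\exp\Big(r_0(u)+\sum_{j=1}^J\big[r_j(u)\,k_{s_j}(G_{s_j}+x_j)+l_j(u)\cdot G_{s_j}\big]\Big). \tag{3.5}$$

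Here $s_j\in(0,\tau]$ and $x_j\in\mathbb R^d$, all coefficients are continuous on $K$, and $r_j\ge0$ for $j\geq1$.

Let $\mathbb A$ be the algebra of maps $u\mapsto\Psi_u$ that are continuous from $K$ to $L^m(\mathbb Q)$ for every $m<\infty$. Give it the topology defined by the seminorms

$$|\Psi|_\Theta=\sup_{u\in K}\mathbb E_{\mathbb Q}\Big|\mathbb E_{\mathbb Q}[\Psi_u\Theta_u\mid G_\tau]\Big|,\qquad\Theta\in\mathbb A.$$

Uniform convergence in $L^2(\mathbb Q)$ implies convergence in this topology.

Let $\mathcal W$ be the closure of the set of pulse families. Products of pulse families are pulse families. Multiplication by a fixed element is continuous, because $|\Psi\Psi'|_\Theta=|\Psi|_{\Psi'\Theta}$. Taking limits in one factor at a time shows that $\mathcal W$ is closed under products.

For a positive weight $\Psi$, let $\nu[\Psi]$ be the law of $G_\tau$ under the probability measure proportional to $\Psi\,d\mathbb Q$.

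**Lemma 3.6.** *If $\Psi\in\mathcal W$ is strictly positive, then $u\mapsto\nu[\Psi_u]$ is a uniform limit of Feynman–Kac families.*

*Proof.* For $\Theta=(1+|G_\tau|)^p$, the seminorm is the uniform $\|\cdot\|_p$-distance between the unnormalized laws. Since $\inf_u\mathbb E_{\mathbb Q}\Psi_u>0$, it suffices to treat (3.5).

Put $h_u(t)=\sum_j\mathbb E_{\mathbb Q}[G_tG_{s_j}^\top]\,l_j(u)$. By the Cameron–Martin formula, $\nu[\Psi_u]$ is the law of $h_u(\tau)+G_\tau$ under the weight

$$\exp\sum_{j\ge1}r_j(u)\,k_{s_j}\big(G_{s_j}+x_j+h_u(s_j)\big). \tag{3.6}$$

For large $\Lambda$, choose disjoint intervals $I_j(u)\subset[0,\tau]$ of lengths $r_j(u)/\Lambda$, within $O(1/\Lambda)$ of $s_j$, whose left endpoints do not depend on $u$. Set $a_u=x_j+h_u(s_j)$ on $I_j(u)$ and $a_u=\vartheta^n$ elsewhere. Then $\nu(a_u,h_u(\tau),\Lambda\lambda_0)$ is a Feynman–Kac family.

As $n\to\infty$, Lemmas 3.3(a) and 3.5(a) show that its exponent converges, boundedly and path by path, to a deterministic constant plus

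$$\Lambda\sum_j\int_{I_j(u)}k_t\big(G_t+x_j+h_u(s_j)\big)dt.$$

The constant disappears on normalizing. As $\Lambda\to\infty$, this sum converges boundedly to the exponent in (3.6). Both limits hold along convergent sequences of parameters, so dominated convergence proves the lemma. ∎

For $s\in(0,\tau]$, let $\mathcal C_s$ be the set of Borel functions $\psi$ of at most linear growth such that

$$\big(e^{r(u)\psi(G_s)}\big)_{u\in K}\in\mathcal W\quad\text{for every }K\text{ and every continuous }r:K\to[0,\infty).$$

We will use three properties.

- **(C1)** $\mathcal C_s$ is a convex cone, since $\mathcal W$ is closed under products.
- **(C2)** It contains all affine functions and all translates of $k_s$, by (3.5).
- **(C3)** It is closed under pointwise limits of sequences with a common linear growth bound, by dominated convergence.

### 3.5. Consequences for the parameterized HJB equation

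**Theorem 3.7.** *Let $\mathcal B$ be a $\sigma$-algebra of Borel sets with arbitrarily many disjoint members of positive Lebesgue measure. Suppose that $\mathcal C_\tau$ contains all bounded $\mathcal B$-measurable functions. Then $\mathcal R_\varepsilon$ is incompressible for every $\varepsilon>0$.*

*If $\mathcal B$ is the whole Borel $\sigma$-algebra, then $\mathcal R_\varepsilon$ is also universal, and the Feynman–Kac laws are $\|\cdot\|_0$-dense in the absolutely continuous probability measures.*

*Proof.* Let $\psi_0,\dots,\psi_m$ be bounded and $\mathcal B$-measurable, let $K\subset\mathbb R^m$ be compact, and consider

$$\nu_u\propto\exp\Big(\psi_0+\sum_{j=1}^mu_j\psi_j\Big)\gamma,\qquad u\in K. \tag{3.7}$$

Writing $u_j=u_j^+-u_j^-$ shows that the corresponding weight is in $\mathcal W$. By Lemmas 3.6 and 3.5, the family (3.7) is a uniform limit of Feynman–Kac families, and hence of continuous maps $u\mapsto\mu_u\in\mathcal R_\varepsilon$.

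*Incompressibility.* Choose disjoint sets $E_1^\pm,\dots,E_{N+1}^\pm\in\mathcal B$ of positive measure. Take $\psi_0=0$ and $\psi_j=M(1_{E_j^+}-1_{E_j^-})$, and let $K$ be the unit sphere of $\mathbb R^{N+1}$. Some coordinate of $u$ has modulus at least $(N+1)^{-1/2}$. Therefore

$$\nu_u\Big(\sum_ju_j\psi_j\le0\Big)\le\frac{e^{-M/\sqrt{N+1}}}{\min_{j,\pm}\gamma(E_j^\pm)} .$$

For large $M$ and a close enough approximation, $\|\mu_u-\mu_{-u}\|_0>2-\delta$ for all $u$. The Borsuk–Ulam theorem gives a point $u$ with $\Gamma(\mu_u)=\Gamma(\mu_{-u})$.

*Universality.* All measures involved are absolutely continuous. We may therefore assume that $1,\varphi_1,\dots,\varphi_N$ are linearly independent modulo null sets. The functionals $\operatorname{Cov}_\nu(\varphi_i,\cdot)$ on bounded functions are then linearly independent. So there are bounded $\psi_j$ with $\operatorname{Cov}_\nu(\varphi_i,\psi_j)=\delta_{ij}$.

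The measures $\tilde\nu_u\propto e^{\sum u_j\psi_j}\nu$ satisfy $\langle\tilde\nu_u-\nu,\varphi\rangle=u+O(|u|^2)$. On a small ball $K=\{|u|\le r\}$ we thus have

$$|\langle\tilde\nu_u-\nu,\varphi\rangle-u|\le r/2,\qquad\|\tilde\nu_u-\nu\|_p\le\delta/2 .$$

Let $\psi_0$ be $\log(d\nu/d\gamma)$ truncated at $\pm M$. Then $e^{\psi_0}\gamma\le\nu+\gamma$, and (3.7) converges uniformly to $\tilde\nu_u$ as $M\to\infty$. Hence some continuous family $\mu_u\in\mathcal R_\varepsilon$ satisfies

$$|\langle\mu_u-\nu,\varphi\rangle-u|\le r,\qquad\|\mu_u-\nu\|_p<\delta.$$

The map $u\mapsto u-\langle\mu_u-\nu,\varphi\rangle$ sends $K$ into itself. At a Brouwer fixed point, $\langle\mu_u,\varphi\rangle=\langle\nu,\varphi\rangle$.

Taking $u=0$ shows that $\nu$ is a limit of Feynman–Kac laws. The last assertion follows because $\mathcal P_0^+$ is dense in the absolutely continuous probability measures. ∎

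The parameterized HJB equation of [BDRT24, Section 3.3] rests on writing the value function as $V(\mu)=U(\langle\mu,\varphi\rangle)$ on a family $\mathcal M$. The smallest error of such a representation is

$$\operatorname{err}(V,\varphi;\mathcal M)=\inf_{U:\mathbb R^N\to\mathbb R}\ \sup_{\mu\in\mathcal M}|V(\mu)-U(\langle\mu,\varphi\rangle)|.$$

**Corollary 3.8.** *If $\mathcal R_\varepsilon$ is universal and $V$ is $\|\cdot\|_p$-continuous on $\mathcal P_p^+$, then for all test functions $\varphi$,*

$$\operatorname{err}(V,\varphi;\mathcal R_\varepsilon)=\operatorname{err}(V,\varphi;\mathcal P_p^+).$$

*Proof.* The error is half the supremum of $|V(\nu)-V(\nu')|$ over pairs in $\mathcal M$ with $\langle\nu,\varphi\rangle=\langle\nu',\varphi\rangle$. By universality, each such pair in $\mathcal P_p^+$ is a limit of such pairs in $\mathcal R_\varepsilon$. ∎

## 4. The perturbed Ornstein–Uhlenbeck process on the line

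**Theorem 4.1.** *Let $d=1$ in Assumption 3.1, and let $\varepsilon>0$.*

1. *If $f$ is constant, $\mathcal R_\varepsilon$ consists of translates of one Gaussian measure.*
2. *If $f$ is periodic and not constant, $\mathcal R_\varepsilon$ is incompressible but not weakly dense in $\mathcal P(\mathbb R)$.*
3. *If $f$ is not periodic, $\mathcal R_\varepsilon$ is incompressible and universal. In particular, it is weakly dense in $\mathcal P(\mathbb R)$.*

*Proof.* The first case is the Kalman filter. For the others, choose $\lambda_0$ with $H^\top\lambda_0=1$, so that every $k_s$ is a positive multiple of $f$.

Let $\mathcal C$ be the set of bounded Borel functions all of whose translates belong to every $\mathcal C_s$, and put $\mathcal S=\mathcal C\cap(-\mathcal C)$. Then $f\in\mathcal C$. The set $\mathcal S$ is a translation invariant vector space that contains the constants and is closed under bounded pointwise limits. We write $C_b^\infty$ for the functions that are bounded together with all their derivatives.

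*Step 1: if $\psi\in\mathcal C$ is continuous, then $\psi\in\mathcal S$, and $\psi*\rho\in\mathcal S$ for all $\rho\in C_c(\mathbb R)$.*

Riemann sums give $\psi*\rho\in\mathcal C$ when $\rho\ge0$. For general $\rho$, take a nonnegative $\omega\in C_c^\infty$ equal to $1$ near $0$, and put $\omega_R=\omega(\cdot/R)$. For large $R$ we have $\rho+\|\rho\|_\infty\omega_R\ge0$. Thus

$$\psi*\rho+\|\rho\|_\infty\,\psi*\omega_R\in\mathcal C.$$

The first derivative of $\psi*\omega_R$ is bounded uniformly in $R$, and its second derivative is $O(1/R)$. After its tangent line at $0$ is subtracted, it therefore tends to zero with a common linear growth bound. By (C1)–(C3), $\psi*\rho\in\mathcal C_s$ for every $s$.

This also applies to $-\rho$ and to translates of $\rho$, so $\psi*\rho\in\mathcal S$. Letting $\rho$ approach a point mass gives $\psi\in\mathcal S$.

*Step 2: if $\psi\in\mathcal S\cap C_b^\infty$, then $(\psi')^2\in\mathcal S$.*

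Fix $s\in(0,\tau]$ and a continuous $r\ge0$ on $K$. Put $\varrho=\sqrt{2r}/|\sigma|$. For $0<\eta<s$, the family

$$\Psi^\eta_u=\exp\Big(\varrho(u)\,\frac{\psi(G_s)-\psi(G_{s-\eta})}{\sqrt\eta}\Big)$$

is a product of two elements of $\mathcal W$. We show that it converges to $\Psi_u=e^{r(u)\psi'(G_s)^2}$ as $\eta\to0$.

Let $D_\eta=(G_s-G_{s-\eta})/\sqrt\eta$. Under $\mathbb Q$ it is a centred Gaussian variable whose variance tends to $\sigma^2$. Its covariance with each $G_t$ is $O(\sqrt\eta)$, since the covariance function of $\mathbb Q$ is Lipschitz.

The exponent of $\Psi^\eta_u$ is bounded by $C|D_\eta|$ and equals $\varrho(u)\psi'(G_s)D_\eta+O(\sqrt\eta D_\eta^2)$. So $\Psi_u^\eta$ is bounded in $L^2$, and its $L^2$-distance from $e^{\varrho(u)\psi'(G_s)D_\eta}$ tends to zero, uniformly in $u$.

Let $\mathcal G$ be generated by finitely many of the variables $G_t$, including $G_s$ and $G_\tau$. Given $\mathcal G$, the variable $D_\eta$ is Gaussian. Its conditional variance tends to $\sigma^2$, and its conditional mean is a centred Gaussian variable of variance $O(\eta)$. Hence $\mathbb E_{\mathbb Q}[\Psi_u^\eta\mid\mathcal G]\to\Psi_u$ in $L^2$, uniformly in $u$.

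For $\Theta\in\mathbb A$, split $\Theta_u$ into $\mathbb E_{\mathbb Q}[\Theta_u\mid\mathcal G]$ and a remainder. This gives

$$\limsup_{\eta\to0}|\Psi^\eta-\Psi|_\Theta\le C\sup_u\big\|\Theta_u-\mathbb E_{\mathbb Q}[\Theta_u\mid\mathcal G]\big\|_{L^2},$$

with $C$ independent of $\mathcal G$. The set $\{\Theta_u\}$ is compact in $L^2$, so enlarging $\mathcal G$ makes the right side arbitrarily small. Thus $\Psi\in\mathcal W$.

The same argument applies to translates of $\psi$. So $(\psi')^2\in\mathcal C$, and Step 1 puts it in $\mathcal S$.

*Step 3: $\mathcal S\cap C_b^\infty$ is an algebra.*

For $\psi$ in this space, Riemann sums show that $\chi_R(x)=-\int_0^R(1-t/R)\,\psi(x+t)\,dt$ is also in it. Moreover,

$$\chi_R'(x)=\psi(x)-\frac1R\int_0^R\psi(x+t)\,dt .$$

The averages at $x$ and at $0$ differ by $O(|x|/R)$. Along a subsequence, $\chi_R'$ therefore converges boundedly to $\psi-c$ for a constant $c$. Step 2 gives $(\psi-c)^2\in\mathcal S$, so $\psi^2\in\mathcal S$. Products follow by polarization.

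*Step 4: the positive assertions.*

This algebra contains $f*\rho$ for every $\rho\in C_c^\infty$. By the functional monotone class theorem, $\mathcal S$ contains all bounded functions measurable for the $\sigma$-algebra $\mathcal B$ generated by the translates of $f$.

If $f$ is not periodic, the continuous map $x\mapsto(f(x+v))_{v\text{ rational}}$ is injective. It is a homeomorphism onto its image on each compact interval, so $\mathcal B$ is the Borel $\sigma$-algebra. If $f$ has least period $h>0$, the same argument on $\mathbb R/h\mathbb Z$ shows that $\mathcal B$ consists of the $h$-periodic Borel sets. Theorem 3.7 applies in both cases.

*Step 5: a period obstructs density.*

Let $h>0$ be a period and let $\mu\in\mathcal R_\varepsilon$. The posterior law $\Pi$ of the path $G$ is proportional to $e^{-|y-Hz-HG_\tau|^2/2\beta^2}\mathcal E(\xi)\,d\mathbb P^0$. Shift the whole path by $\pm h$.

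This shift adds $\mp\sigma^{-1}Ah\,dt$ to $dW_t$. By periodicity, it multiplies $\mathcal E(\xi)$ by $\exp(\mp\varepsilon\sigma^{-2}Ah\int_0^\tau f(G_t+\xi_t)dt)$. The Cameron–Martin factor and the change in the likelihood each have an exponent consisting of a term odd in $h$ and a deterministic term. Consequently, for some random variable $R$ and all Borel sets $E$,

$$\mu(E\pm h)=e^{-\kappa}\,\mathbb E_\Pi\big[1_E(z+G_\tau)e^{\pm R}\big],\qquad \kappa=\frac{h^2}2\Big(\frac1{\Sigma_0}+\frac{A^2\tau}{\sigma^2}+\frac{|H|^2}{\beta^2}\Big).$$

The Cauchy–Schwarz inequality gives

$$\mu(E)^2\le e^{2\kappa}\mu(E+h)\,\mu(E-h).$$

With $E=(-h/2,h/2)$, this shows that $\delta_0$ is not a weak limit of elements of $\mathcal R_\varepsilon$. ∎

**Example 4.2 (The representation error jumps at $\varepsilon=0$).** Let $f$ be nonperiodic, let $\tau$ be the only observation time, and use the cost $\int_0^T\alpha_t^2dt-e^{-X_T^2}$. Write $V^\varepsilon(\mu)$ for the value just after the measurement. It is Lipschitz for $\|\cdot\|_0$. The remaining control is deterministic, so a pathwise comparison gives $|V^\varepsilon-V^0|\le C\varepsilon$. Also,

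$$V^0(\mu)=\min_{b\in\mathbb R}\big[cb^2-\langle\mu,\phi(\cdot+b)\rangle\big],$$

where $c>0$ and $\phi$ is a positive multiple of a centred Gaussian density.

Suppose that $\operatorname{err}(V^0,\varphi;\mathcal P_p^+)=0$, and let $b$ be a minimizer for some $\nu\in\mathcal P_p^+$. Take a bounded $g$ such that $g\nu$ annihilates $1$ and all $\varphi_j$. For small $s$ of either sign,

$$V^0(\nu)=V^0(\nu+sg\nu)\le V^0(\nu)-s\langle g\nu,\phi(\cdot+b)\rangle .$$

So $g\nu$ annihilates $\phi(\cdot+b)$ as well. Hence $\phi(\cdot+b)$ lies in the span of $1,\varphi_1,\dots,\varphi_N$, modulo null sets.

For $\nu=\mathcal N(m,1)$, the first order condition shows that the minimizers are nonzero when $m\ne0$ and tend to $0$ as $m\to\infty$. Infinitely many values of $b$ thus occur. This contradicts the linear independence of the translates of $\phi$.

By Corollary 3.8, every finite family of test functions therefore satisfies

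$$\lim_{\varepsilon\downarrow0}\operatorname{err}(V^\varepsilon,\varphi;\mathcal R_\varepsilon)=\operatorname{err}(V^0,\varphi;\mathcal P_p^+)>0 .$$

At $\varepsilon=0$, the mean alone represents the value exactly on the reachable beliefs.

## 5. The multidimensional case

**Theorem 5.1.** *Let Assumption 3.1 hold with (L), and let $\varepsilon>0$. If*

$$HA^jf\not\equiv0\quad\text{for some }j\in\{0,\dots,d-1\}, \tag{5.1}$$

*then $\mathcal R_\varepsilon$ is universal and incompressible. Otherwise it is not weakly dense in $\mathcal P(\mathbb R^d)$.*

*Proof.* Suppose that (5.1) fails. By the Cayley–Hamilton theorem, $He^{sA}f\equiv0$ for all $s$. Variation of constants shows that $HX_\tau$ is Gaussian, and it remains Gaussian after the update. Since $H\ne0$ and weak limits of Gaussian measures are Gaussian, $\mathcal R_\varepsilon$ is not dense.

Now let $j$ be the least index in (5.1). Choose $\lambda_0$ such that $k=\lambda_0\cdot HA^jf\not\equiv0$. Then $j!\,\eta^{-j}k_{\tau-\eta}\to k$ uniformly as $\eta\downarrow0$. The pulse families

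$$\exp\big(r(u)\,j!\,\eta^{-j}k_{\tau-\eta}(G_{\tau-\eta}+x)\big)$$

converge boundedly to $e^{r(u)k(G_\tau+x)}$. So $\mathcal C_\tau$ contains all translates of $k$. By Riemann sums, it contains $k*\rho$ for every nonnegative $\rho\in C_c(\mathbb R^d)$.

For signed $\rho$, add $\|\rho\|_\infty\omega_R$ as in Step 1 of the preceding proof, now with a cutoff $\omega$ on $\mathbb R^d$. Since $k$ is integrable, $k*\omega_R$ converges boundedly to the constant $\int k$. Hence $k*\rho\in\mathcal C_\tau$ for all $\rho\in C_c(\mathbb R^d)$.

These functions are dense in $C_0(\mathbb R^d)$. Indeed, a finite signed measure $m$ that annihilates them satisfies $\hat m(v)\hat k(-v)=0$ for all $v$. By (L), $\hat k$ is real analytic, so it is nonzero on a dense set. Thus $m=0$.

By (C3), $\mathcal C_\tau$ contains $C_0(\mathbb R^d)$ and then all bounded Borel functions. Theorem 3.7 completes the proof. ∎

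**Remark 5.2.** If $(A,H)$ is observable, (5.1) holds for every $f\not\equiv0$. One example is the diagonal drift $A=-\operatorname{diag}(\theta_i)$ of [BDRT24, Section 6], with distinct $\theta_i$ and the scalar sensor $H=(1,\dots,1)$. The positive assertions of Theorems 4.1 and 5.1 remain true when $\beta$ is a control, because that only enlarges the reachable set.

## 6. The probability of a non-Gaussian belief

We now measure how rare these beliefs are. Let $\gamma_t$ be the Gaussian belief computed by the Kalman filter of the model with $\varepsilon=0$, using the same controls and data.

For a $\|\cdot\|_0$-open set $O$ of probability measures, let $O^\delta$ be its $\delta$-neighbourhood, and put

$$p_\varepsilon(O)=\sup_\alpha\mathbb P(\mu_\tau\in O),\qquad I(O)=\inf\Big\{\tfrac12\lambda\cdot S\lambda:\ \nu(a,w,\lambda)\in O\text{ for some }a,w\Big\}.$$

The supremum is over all bounded measurable controls.

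**Theorem 6.1.** *Let Assumption 3.1 hold, and let $0<\delta\le2$.*

*(a) Put $\varkappa^2=\varepsilon^2T\|\sigma^{-1}f\|_\infty^2$. There is an absolute constant $c>0$ such that, for any number of observations and any strategy, including those that choose the noise levels adaptively,*

$$\mathbb P\Big(\sup_{t\le T}\|\mu_t-\gamma_t\|_0>\delta\Big)\le e^{2-c\delta^2/\varkappa^2}.$$

*(b) For every open $O$,*

$$-I(O)\le\liminf_{\varepsilon\to0}\varepsilon^2\log p_\varepsilon(O)\le\limsup_{\varepsilon\to0}\varepsilon^2\log p_\varepsilon(O)\le-I(O^\delta).$$

*Every rate larger than $I(O)$ is achieved by controls with $\|\alpha\|_\infty=O(1/\varepsilon)$. In the universal cases of Theorems 4.1 and 5.1, $I(O)<\infty$ whenever $O$ contains an absolutely continuous measure.*

*(c) If the controls satisfy $\varepsilon\|\alpha^\varepsilon\|_\infty\to0$, then*

$$\varepsilon^2\log\mathbb P\big(\|\mu_\tau-\gamma_\tau\|_0>\delta\big)\to-\infty .$$

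In the universal cases it follows that $p_\varepsilon(O)=\exp(-\Theta(\varepsilon^{-2}))$ for every sufficiently small ball $O$ around a non-Gaussian density. Part (a) is a routine consequence of Girsanov's theorem. Part (b) shows that its order in $\varepsilon$ cannot be improved, even with one measurement.

*Proof.* (a) Let $M$ solve $dM_t=-\varepsilon M_t\,\sigma^{-1}f(X_t)\cdot dW_t$, $M_0=1$. Under $M_T\,d\mathbb P$ the state follows the linear model with the same strategy. Let $\mathcal F_t$ be the observation filtration. Bayes' formula for the conditional law of the whole path gives

$$\|\mu_t-\gamma_t\|_0\le2\,\mathbb E\big[|M_T-1|\mid\mathcal F_t\big].$$

For $r\ge2$, the Burkholder–Davis–Gundy inequality holds with a constant $C_0\sqrt r$, where $C_0\ge1$ is absolute. It yields

$$\|M_T-1\|_{L^r}\le C_0\sqrt r\,\varkappa\,e^{r\varkappa^2/2}.$$

Take $r=(\delta/(2e^2C_0\varkappa))^2$, so that $r\varkappa^2\le1$. If $r\ge2$, Doob's inequality bounds the probability by $(2\|M_T-1\|_{L^r}/\delta)^r\le e^{-r}$. If $r<2$, the bound $e^{2-r}$ is trivial.

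(b) For every control, variation of constants shows that $Y_1-H\xi_\tau$ differs by at most $C\varepsilon$ from a variable with law $\mathcal N(0,S)$. The parameter $\lambda$ in (3.4) therefore satisfies

$$\mathbb P\big(\tfrac12\lambda\cdot S\lambda>R\big)\le e^{-(R-o(1))/\varepsilon^2}, \tag{6.1}$$

uniformly in the control.

Let $0<R<I(O^\delta)$. If $\frac12\lambda\cdot S\lambda\le R$ and $\varepsilon$ is small, Lemma 3.4 with $p=0$ puts $\mu_\tau$ within $\delta$ of a measure outside $O^\delta$. So $\mu_\tau\notin O$, and (6.1) gives the upper bound.

For the lower bound, fix $\nu(a,w,\lambda)\in O$. After a small change in $L^1$, we may assume that $a$ is Lipschitz and $a_\tau=w$. Fix a small $\eta>0$. Set $\xi=a-c^\lambda/\varepsilon$ on $[\eta,\tau]$, and interpolate linearly from $m_0$ on $[0,\eta]$. The control $\dot\xi-A\xi$ is $O(1/\varepsilon)$. The event

$$|Y_1-H\xi_\tau-S\lambda/\varepsilon|\le\eta$$

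has probability at least $\exp(-(\frac12\lambda\cdot S\lambda+o(1))/\varepsilon^2)$.

On this event the parameters given by (3.4) are $\lambda'=\lambda+O(\varepsilon\eta)$, $w'=w+O(\eta)$, and a path $a'$ with $a'=a+O(\eta)$ on $[\eta,\tau]$. The exponent in (3.3) thus changes by $O(\eta)$ uniformly. By Lemma 3.4, $\mu_\tau\in O$ once $\eta$ and then $\varepsilon$ are small. The finiteness of $I(O)$ is the last assertion of Theorem 3.7.

(c) In the notation of (3.4), $\gamma_\tau$ is the translate of $\gamma$ by $w$. Consider sequences $\varepsilon_n\to0$ and $\lambda_n\to\lambda$, with associated paths $a^n$. By (6.1) and Lemma 3.4, it suffices to show that the exponent in (3.3), minus a deterministic constant, tends to zero boundedly and path by path.

This is clear if $H^\top\lambda=0$, so assume $H^\top\lambda\neq0$. By the hypothesis on the controls, $\varepsilon_na^n\to c^\lambda$ and $\varepsilon_n\dot a^n\to\dot c^\lambda$ uniformly. Under (L), $c^\lambda$ has no zero, so $|a^n_t|\to\infty$ and the exponent tends to zero.

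Under (S), the function $\dot c_t^\lambda=(A\Sigma_t+\sigma^2)e^{(\tau-t)A}H^\top\lambda$ has at most one zero, because $\dot\Sigma_t=2A\Sigma_t+\sigma^2$. Fix $x$ and put $\Phi(v)=\int_v^{v+x}f$, which is bounded. For every interval $[s,t]$,

$$\int_s^t\Phi'(a^n_r)\,\varepsilon_n\dot a^n_r\,dr=\varepsilon_n\big(\Phi(a^n_t)-\Phi(a^n_s)\big)\to0 .$$

Thus $\Phi'(a^n)\dot c^\lambda\rightharpoonup0$. Since $\dot c^\lambda\neq0$ a.e., it follows that $f(x+a^n)-f(a^n)=\Phi'(a^n)\rightharpoonup0$. Lemma 3.3(a) completes the proof. ∎

## Appendix A. Proof of the averaging lemma

(a) For step functions $g$, the claim follows directly from the hypothesis. A continuous path is a uniform limit of step functions, and the $F^n$ are uniformly Lipschitz.

(b) Drive all the equations by the same $G_0$ and $W$. Then

$$|G^n_t-G_t|\le C\int_0^t|G^n_s-G_s|\,ds+\Big|\int_0^t(F^n-F)(s,G_s)\,ds\Big|.$$

By (a), the last term tends to zero boundedly. Gronwall's lemma gives $G^n_t\to G_t$ almost surely for every $t$.

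Now set $F^n$ and $F$ to zero on $[\tau-\eta,\tau]$. By Girsanov's theorem and Pinsker's inequality, this changes each terminal law by at most $C\sqrt\eta$ in total variation. The modified laws are those of $e^{\eta A}G^n_{\tau-\eta}$ convolved with one nondegenerate Gaussian, so they converge in total variation. Letting $\eta\to0$ shows that the laws of $G^n_\tau$ converge in total variation. All their moments are bounded uniformly in $n$, so they converge in every $\|\cdot\|_p$.

Finally, translation is $\|\cdot\|_p$-continuous on absolutely continuous measures. The likelihood is bounded and positive, and it is Lipschitz in $y$ uniformly in $x$. Hence the updates converge as well. ∎
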